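# A short proof of the asymptotic optimality of least-squares cross-validation for kernel intensity estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brooks and Marron (1991) showed that the least-squares cross-validation bandwidth for a kernel estimate of a Poisson intensity is almost surely asymptotically optimal. Their theorem concerns a bounded, compactly supported probability kernel and a polynomial number of bandwidths in nearly the whole consistent range. We give a short, self-contained proof, based on the effect of adding one observation to the sample. The intensity need only be bounded.

*add-one cost \* bandwidth selection \* cross-validation \* kernel estimation \* Mecke formula \* Poisson process*

## 1. Introduction

Suppose that a Poisson process with intensity function $\lambda$ is observed on $[0,T]$, and denote its points by $X_1,\dots,X_N$. Given a probability density $K$ and a bandwidth $h>0$, the kernel estimator of $\lambda$ is

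$$\hat\lambda_h(y)=\sum_{i=1}^N K_h(y-X_i),\qquad y\in[0,T],\tag{1.1}$$

with $K_h(u)=h^{-1}K(u/h)$. The bandwidth governs the balance between bias and variance. Least-squares cross-validation, due to Rudemo (1982) and Bowman (1984), chooses it from the data. The choice is called asymptotically optimal if the ratio of the resulting integrated square error (ISE) to the smallest available ISE tends to one.

For density estimation, Hall (1983) proved optimality in probability. Stone (1984) obtained almost sure optimality for bounded densities and compactly supported Hölder continuous kernels, by Poissonization. The theorem for intensities is due to Brooks and Marron (1991), who adapted the martingale method of Härdle, Marron and Wand (1990). They condition on $N$ and split the error of the cross-validation score into a linear sum, a degenerate double sum and a remainder caused by the randomness of $N$. The two sums are bounded by Burkholder's inequality, and the remainder by a normal approximation and a Taylor expansion. A second martingale argument, which they do not write out, compares the ISE with an asymptotic formula for its mean.

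Later work on related selection rules also separates linear from degenerate terms. Lerasle, Magalhães and Reynaud-Bouret (2016) treat densities, and Deschatre (2018) treats Poisson intensities. Both control the degenerate terms with exponential inequalities for U-statistics of the kind proved by Houdré and Reynaud-Bouret (2003).

The proof given here makes no such separation. We compute how much the ISE and the cross-validation score change when one observation is added. In both cases the change is essentially a local average of estimation errors, and one elementary inequality turns this into a bound on the fluctuations. No martingale inequality, U-statistic inequality, limit theorem or bias expansion is needed. Beyond Hölder's and Minkowski's inequalities, the only tool for the moment bounds is the formula of Mecke (1967), which is derived below in two lines.

Several ingredients come from earlier work.

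- The correction of the score by a term free of $h$, and the passage from high moments to almost sure convergence, follow Brooks and Marron (1991).
- Identity (4.6) is a case of integration by parts on Poisson space; see Peccati, Solé, Taqqu and Utzet (2010) and Last and Penrose (2011). Combining such an identity with Hölder's inequality is a device of Chatterjee (2007).
- Moment bounds in terms of add-one costs, for far more general functionals than ours, were derived from entropy inequalities by Gusakova, Sambale and Thäle (2021) and Adamczak, Polaczyk and Strzelecki (2022).
- Celisse and Mary-Huard (2018) used the effect of a single observation to bound moments of a cross-validation estimate in classification.

Our contribution is the reduction of the optimality theorem to the two difference formulas (4.10) and (4.11), together with a direct proof of the inequality they require.

Section 2 describes the model. The theorem is stated in Section 3 and proved in Section 4.

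## 2. The multiplicative intensity model

As in Brooks and Marron (1991), the intensity is

$$\lambda(x)=c\,\alpha(x),\qquad x\in[0,T],\tag{2.1}$$

where $\alpha$ is a fixed probability density. Thus $N$ is Poisson with mean $c$, and given $N$ the unordered observations are independent with density $\alpha$. The constant $c$ runs through a sequence $c_s\to\infty$. Nothing is assumed about the joint law of the processes for different $s$. Integrals without limits are over $[0,T]$.

Brooks and Marron use a circular design, in which differences such as $y-X_i$ are reduced modulo $T$ to $[-T/2,T/2)$. The proof below applies both to this convention and to ordinary differences.

Write $\mathbf X$ for the sample, and $\mathbf X+x$ and $\mathbf X-X_i$ for the sample with one point added or removed. Mecke's formula states that

$$E\sum_{i=1}^N\phi(X_i,\mathbf X-X_i)=\int E\phi(x,\mathbf X)\,\lambda(x)\,dx\tag{2.2}$$

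for every measurable $\phi$ bounded in absolute value by a polynomial in the sample size. Indeed, given $N=n\ge1$, the sum has mean $n\int E[\phi(x,\mathbf X)\mid N=n-1]\,\alpha(x)\,dx$. Multiply by $P(N=n)=(c/n)P(N=n-1)$ and sum over $n$.

Taking $\phi=g(x)$ and $\phi=g(x)\sum_jg(X_j)$, with $g$ bounded, gives the familiar formulas

$$E\sum_i g(X_i)=\int g\lambda,\qquad \operatorname{Var}\sum_i g(X_i)=\int g^2\lambda.\tag{2.3}$$

## 3. Asymptotic optimality of cross-validation

The two error criteria are

$$\mathrm{ISE}(h)=\int(\hat\lambda_h-\lambda)^2,\qquad \mathrm{MISE}(h)=E[\mathrm{ISE}(h)],$$

and the cross-validation score is

$$\mathrm{CV}(h)=\int\hat\lambda_h^2-2\sum_{i=1}^N\hat\lambda_{hi}(X_i),\qquad \hat\lambda_{hi}(y)=\sum_{j\ne i}K_h(y-X_j).$$

The assumptions of Brooks and Marron are as follows.

(a) $K$ is a bounded probability density with compact support.

(b) $\alpha$ has two bounded continuous derivatives.

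(c) Bandwidths are chosen from a nonempty finite set $H_s$. There are constants $\rho,\delta>0$ such that $\#(H_s)\le c_s^{\rho}$ and $H_s\subset[c_s^{-1+\delta},c_s^{-\delta}]$.

(d) $c_s/s\to\tau$ for some $\tau>0$.

Let $\hat h_{\rm cv}$, $\hat h_{\rm o}$ and $h_{\rm o}$ be any minimizers over $H_s$ of CV, ISE and MISE, respectively.

**Theorem 1.** *In the model (2.1), suppose that* (a), (c) *and* (d) *hold and that $\alpha$ is bounded, as it is under* (b). *Then*

$$\frac{\mathrm{ISE}(\hat h_{\rm cv})}{\mathrm{ISE}(\hat h_{\rm o})}\to1\quad\text{and}\quad\frac{\mathrm{MISE}(\hat h_{\rm cv})}{\mathrm{MISE}(h_{\rm o})}\to1\quad\text{a.s. as }s\to\infty.\tag{3.1}$$

*More precisely, both ratios are almost surely $1+O(c_s^{-\gamma})$ for each $0<\gamma<\delta/2$.*

Under (b), the two limits are Theorem 1 and statement (3.6) of Brooks and Marron (1991). Since we use the exact MISE in place of its asymptotic expansion, $K$ need not be symmetric or have mean zero.

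## 4. Proof of Theorem 1

Throughout, $p\ge2$ is an even integer and $\|Y\|_p=(E|Y|^p)^{1/p}$. The letter $A$ denotes positive constants, possibly different at each appearance, that depend only on $K$, $\alpha$, $T$ and $p$.

The *add-one cost* of a statistic $F$ is $D_xF=F(\mathbf X+x)-F(\mathbf X)$. We call $F$ *quadratic* if

$$F=a+\sum_i g(X_i)+\sum_{i\ne j}f(X_i,X_j)\tag{4.1}$$

for a constant $a$ and bounded measurable functions $g$ and $f$. We may always take $f$ symmetric. Expanding the square shows that $\mathrm{ISE}(h)$ is quadratic, and so is

$$\mathrm{CV}^*(h)=\mathrm{CV}(h)+2\sum_i\lambda(X_i)-\int\lambda^2 .$$

The added terms do not involve $h$, so $\hat h_{\rm cv}$ also minimizes $\mathrm{CV}^*$.

We need two lemmas. The first is used to prove the second.

**Lemma 1.** *Let $F$ be quadratic, and let $w$ be a bounded measurable function with $\|D_xF\|_p\le w(x)$ for all $x$. Then*

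$$\|F-EF\|_p\le p\sup w+\Big(3p\int w^2\lambda\Big)^{1/2}.$$

**Lemma 2.** *Suppose that* (a) *holds and $\alpha$ is bounded. There is $\bar h>0$, depending only on $K$, $\alpha$ and $T$, such that for $c^{-1}\le h\le\bar h$ and for $F=\mathrm{ISE}(h)$ or $F=\mathrm{CV}^*(h)$,*

$$\Big\|\frac{F}{\mathrm{MISE}(h)}-1\Big\|_p\le A\,h^{1/2}.$$

We first deduce the theorem. Fix $0<\gamma<\delta/2$, put $\varepsilon_s=c_s^{-\gamma}$, and choose $p$ with $p(\delta/2-\gamma)\ge\rho+2$. For large $s$ we have $H_s\subset[c_s^{-1},\bar h]$. By Lemma 2, Markov's inequality and (c), the bounds

$$1-\varepsilon_s\le\frac{\mathrm{ISE}(h)}{\mathrm{MISE}(h)},\ \frac{\mathrm{CV}^*(h)}{\mathrm{MISE}(h)}\le1+\varepsilon_s\qquad\text{for all }h\in H_s\tag{4.2}$$

fail with probability at most $2c_s^{\rho}(Ac_s^{\gamma-\delta/2})^p=O(c_s^{-2})$. This is summable by (d). By the Borel–Cantelli lemma, almost surely (4.2) holds for all large $s$. In that case, for every $h\in H_s$,

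$$(1-\varepsilon_s)\,\mathrm{MISE}(\hat h_{\rm cv})\le\mathrm{CV}^*(\hat h_{\rm cv})\le\mathrm{CV}^*(h)\le(1+\varepsilon_s)\,\mathrm{MISE}(h).\tag{4.3}$$

Take $h=h_{\rm o}$ in (4.3). Then take $h=\hat h_{\rm o}$ and use (4.2) to pass from MISE to ISE. This gives

$$1\le\frac{\mathrm{MISE}(\hat h_{\rm cv})}{\mathrm{MISE}(h_{\rm o})}\le\frac{1+\varepsilon_s}{1-\varepsilon_s},\qquad 1\le\frac{\mathrm{ISE}(\hat h_{\rm cv})}{\mathrm{ISE}(\hat h_{\rm o})}\le\Big(\frac{1+\varepsilon_s}{1-\varepsilon_s}\Big)^2,$$

and Theorem 1 follows. It remains to prove the lemmas.

**Proof of Lemma 1.** All variables below are bounded by polynomials in $N$, so they have finite moments and (2.2) applies. With $f$ symmetric, $D_xF=g(x)+2\sum_jf(x,X_j)$. Define

$$u(x,\mathbf X)=\tfrac12\big(D_xF+E[D_xF]\big)=g(x)+\sum_jf(x,X_j)+\int f(x,y)\lambda(y)\,dy,\tag{4.4}$$

so that $\|u(x,\mathbf X)\|_p\le w(x)$. Put

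$$Z=\sum_iu(X_i,\mathbf X-X_i)-\int u(x,\mathbf X)\lambda(x)\,dx.\tag{4.5}$$

When (4.4) is inserted in (4.5), the terms $\sum_i\int f(X_i,y)\lambda(y)\,dy$ and $\sum_j\int f(x,X_j)\lambda(x)\,dx$ cancel, and what remains is $F$ plus a constant. Since $EZ=0$ by (2.2), we have $Z=F-EF$.

Multiply (4.5) by $Z^{p-1}$, and apply (2.2) with $\phi(x,\mathbf X)=u(x,\mathbf X)Z(\mathbf X+x)^{p-1}$. The result is

$$EZ^p=\int E\Big[u(x,\mathbf X)\big\{(Z+D_xF)^{p-1}-Z^{p-1}\big\}\Big]\lambda(x)\,dx.\tag{4.6}$$

By the mean value theorem, the expression in braces is at most $p|D_xF|(|Z|+|D_xF|)^{p-2}$ in absolute value. Write $z=\|Z\|_p$. Hölder's inequality, with reciprocal exponents $1/p$, $1/p$ and $(p-2)/p$, gives

$$z^p\le p\,(z+\sup w)^{p-2}\int w^2\lambda .$$

If $z\le p\sup w$, there is nothing to prove. Otherwise $(z+\sup w)^{p-2}\le(1+1/p)^pz^{p-2}\le3z^{p-2}$, and hence $z^2\le3p\int w^2\lambda$. □

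**Proof of Lemma 2.** Let $K$ vanish outside $[-L,L]$. Choose $\bar h\le1$ so small that $L\bar h<T/2$ and the interval $I=[L\bar h,T-L\bar h]$ has $\int_I\alpha\ge\frac12$. Under either convention for differences,

$$0\le K_h\le A/h,\qquad\int K_h(y-x)\,dx\le1,\qquad\int K_h(y-x)\,dy\le1,\tag{4.7}$$

and $\int K_h(y-x)^2\,dy=h^{-1}\int_{\mathbb R}K^2$ for $x\in I$.

Let $b=E\hat\lambda_h-\lambda$ be the bias, and write $R=\mathrm{MISE}(h)$. By (2.3),

$$R=\int b^2+\iint K_h(y-x)^2\lambda(x)\,dx\,dy\ \ge\ \int b^2+\frac{c}{2h}\int_{\mathbb R}K^2 .$$

Set $m(y)=|b(y)|+(c/h)^{1/2}$. Since $|b|\le\sup\lambda\le Ac$ and $1/h\le c$, we have

$$c\le AhR,\qquad\int m^2\le AR,\qquad 1/h\le m\le Ac.\tag{4.8}$$

*The error at one point.* For fixed $y$, the statistic $\hat\lambda_h(y)$ has the nonrandom add-one cost $w(x)=K_h(y-x)$. By (4.7), $\int w^2\lambda\le Ac/h$ and $\sup w\le A/h\le A(c/h)^{1/2}$. So Lemma 1 gives $\|\hat\lambda_h(y)-E\hat\lambda_h(y)\|_p\le A(c/h)^{1/2}$. The same argument applies to the estimator with reflected kernel, $\check\lambda_h(y)=\sum_iK_h(X_i-y)$. Therefore

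$$\|\hat\lambda_h(y)-\lambda(y)\|_p\le A\,m(y),\qquad\|\check\lambda_h(y)-E\check\lambda_h(y)\|_p\le A\,m(y).\tag{4.9}$$

*Adding one observation.* A new point at $x$ adds $K_h(\cdot-x)$ to $\hat\lambda_h$, so

$$D_x\mathrm{ISE}(h)=2\int K_h(y-x)\big[\hat\lambda_h(y)-\lambda(y)\big]dy+\int K_h(y-x)^2\,dy.\tag{4.10}$$

Next, the definitions give $\mathrm{CV}^*(h)=\mathrm{ISE}(h)-2S$, where

$$S=\sum_i\big[\hat\lambda_{hi}(X_i)-\lambda(X_i)\big]-\int(\hat\lambda_h-\lambda)\lambda .$$

By (2.2), $ES=0$. Thus $\mathrm{ISE}(h)$ and $\mathrm{CV}^*(h)$ both have mean $R$.

A new point at $x$ changes $S$ in three ways. It contributes the new summand $\hat\lambda_h(x)-\lambda(x)$. It raises the $i$th old summand by $K_h(X_i-x)$. It raises the integral by $\int K_h(y-x)\lambda(y)\,dy=E\check\lambda_h(x)$. Hence

$$D_xS=\big[\hat\lambda_h(x)-\lambda(x)\big]+\big[\check\lambda_h(x)-E\check\lambda_h(x)\big].\tag{4.11}$$

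*The two criteria.* Let $F$ be $\mathrm{ISE}(h)$ or $\mathrm{CV}^*(h)$. The last term of (4.10) is at most $A/h\le A\,m(x)$. By (4.9)–(4.11) and Minkowski's inequality,

$$\|D_xF\|_p\le w(x):=A\Big[m(x)+\int K_h(y-x)\,m(y)\,dy\Big].$$

The Cauchy–Schwarz inequality and (4.7) give

$$\int\Big(\int K_h(y-x)\,m(y)\,dy\Big)^2dx\le\iint K_h(y-x)\,m(y)^2\,dy\,dx\le\int m^2 .$$

By (4.8), therefore, $\int w^2\lambda\le AcR$ and $\sup w\le Ac$. Lemma 1 and the bound $c\le AhR$ now yield

$$\|F-R\|_p\le A\big[c+(cR)^{1/2}\big]\le A\,(h+h^{1/2})\,R\le A\,h^{1/2}R .$$

This proves Lemma 2 and completes the proof of Theorem 1. □
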